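# Beyond invariant neighborhoods: asymptotic bounds on the largest barrier update for a modified Newton direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xu proved that their full-Newton step algorithm for linear optimization works with the barrier update $\theta=1/(7\sqrt n)$. For large $n$ and a start on or very near the central path, we determine the largest safe update within a factor $4/3$. The algorithm works on every problem if $\theta\le 5/(4\sqrt n)$. It fails on a problem with one constraint if $\theta=\gamma/\sqrt n$ with fixed $\gamma\ge5/3$. We also show that data-independent invariant neighborhoods certify every fixed $\gamma<1$ and no fixed $\gamma>1$. Our analysis passes this limit by using orthogonality across five consecutive steps.

*Keywords:* Interior-point algorithm; Full-Newton step; Barrier update; Worst-case analysis

## 1. Introduction

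We study the linear optimization (LO) problem and its dual,

$$\text{(P)}\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(D)}\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has full row rank and a positive feasible pair $(x,s)$ exists. Operations on vectors are coordinatewise, and $e$ is the all-one vector. The central path consists of the feasible pairs with $xs=\mu e$, $\mu>0$. Distance from it is measured by

$$\sigma(x,s;\mu)=\|e-v\|,\qquad v=\sqrt{xs/\mu}.$$

A full-Newton step algorithm alternates one undamped step with the update $\mu:=(1-\theta)\mu$. Its iteration bound is proportional to $1/\theta$, so one wants the largest $\theta$ that keeps the iterates positive. Throughout we write

$$\theta=\gamma/\sqrt n .$$

Zhang and Xu [11] replaced the target $\mu e$ by $\mu v$, which gives one half of Darvay's direction [3], and proved that $\gamma=1/7$ is safe. The published guarantees known to us for such algorithms, including those with the classical direction [7], all have $\gamma\le1$. Their proofs find a neighborhood of $v=e$ that one iteration maps into itself.

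For the algorithm of [11] and sufficiently large $n$ we prove three results.

1. Neighborhoods that do not depend on the problem data certify every fixed $\gamma<1$ and no fixed $\gamma>1$, whatever their shape (Theorem 3.1).
2. Nevertheless, every $\gamma\le5/4$ is safe on every problem, provided that the start has $\sigma\le n^{-2}$ (Theorem 4.5). Any start allowed in [11] meets this condition after $O(\log n)$ centering steps.
3. No fixed $\gamma\ge5/3$ is safe, even from the central path (Theorem 5.1).

Thus the coefficient $1/\theta=7\sqrt n$ of [11] can be lowered to $0.8\sqrt n$, but not to $0.6\sqrt n$. A neighborhood argument loses because it allows a new problem at each iteration. In an actual run, every primal displacement is orthogonal to every dual displacement, including those of other iterations.

Orthogonality between distant points of the central path is a classical tool; see Vavasis and Ye [9]. Logarithmic coordinates similar to ours appear in Permenter [6]. De Klerk, Glineur and Taylor [4] apply worst-case performance estimation to one iteration of an interior-point method. Vladu [10] amortizes over iterations, for problems with M-matrices and adaptive steps. For gradient descent, multi-step arguments are known to beat one-step arguments [2]. The lower bounds in [1,5,8] concern the order of the iteration count rather than the largest safe update. Our example uses many identical coordinates, much as [5] uses repeated constraints.

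Section 2 recalls the algorithm and reformulates its step. Sections 3, 4 and 5 prove the three results, and Section 6 concludes.

## 2. The modified Newton direction

### 2.1. The algorithm

The direction of [11] solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu v-xs. \tag{1}$$

> **Full-Newton step algorithm of [11]**
>
> **Input:** $\varepsilon>0$; $0<\theta<1$; $\mu_0>0$; a positive feasible pair $(x^0,s^0)$.
>
> Set $(x,s,\mu):=(x^0,s^0,\mu_0)$.
>
> **While** $x^Ts\ge\varepsilon$: solve (1), and set $x:=x+\Delta x$, $s:=s+\Delta s$, $\mu:=(1-\theta)\mu$.

We scale so that $\mu_0=1$ and put $\mu_k=(1-\theta)^k$. The last equation in (1) reads

$$s^kx^{k+1}+x^ks^{k+1}=x^ks^k+\sqrt{\mu_kx^ks^k}. \tag{2}$$

By [11, Lemma 4.5 and Theorem 4.7], a step from a pair with $\sigma\le1/2$ gives a positive pair. If $\mu$ is not updated, the new proximity is at most

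$$\frac{\sigma+\sqrt2\,\sigma^2/4}{1+\sqrt{1-\sigma-\sigma^2/4}}\le\frac34\,\sigma. \tag{3}$$

Hence $O(\log n)$ such steps lead from $\sigma\le1/2$ to $\sigma\le n^{-2}$. From now on we assume that $\sigma_0:=\sigma(x^0,s^0;\mu_0)\le n^{-2}$.

In Sections 2–4, $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, uniformly in the data, the start, the iteration index and bounded $\gamma$.

### 2.2. Equivalent reformulation

The iterates lag behind the $\mu$-centers. To account for this, define

$$\rho_0=1+\sigma_0,\qquad \rho_{k+1}=\frac{\rho_k+\sqrt{\mu_k}}2,\qquad r_k=\frac{\rho_{k+1}}{\rho_k},\qquad \beta_k=\frac\gamma2(1-2^{-k}).$$

**Lemma 2.1.** *One has $\mu_k\le\rho_k^2\le(1+o(1))\mu_k$, $r_k\le1$, and $\sqrt n(1-r_k)=\beta_k+o(1)$.*

**Proof.** Let $q=\sqrt{1-\theta}$ and $g_k=\rho_k/q^k-1$. Then $g_0=\sigma_0$ and $g_{k+1}=g_k/(2q)+(1-q)/q$. Summing the geometric series gives $0\le g_k=\theta(1-2^{-k})+O(1/n)$. Finally, $1-r_k=g_k/(2+2g_k)$. □

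For positive iterates we set

$$u^k=\frac{\sqrt{x^ks^k}}{\rho_k},\qquad a^k=e-u^k,\qquad \psi^k=\frac12\log\frac{x^k}{s^k},\qquad \phi^k=\psi^{k+1}-\psi^k .$$

Dividing (2) by $2\rho_k\rho_{k+1}u^k$ gives

$$u^{k+1}\cosh\phi^k=e-\frac{a^k}{2r_k}. \tag{4}$$

Since $a^0\ge0$, it follows that

$$a^{k+1}\ge a^k/2\ge0. \tag{5}$$

Let $\alpha_k=e^Ta^k$ and $\delta_k=n-\|u^k\|^2$, so that $\alpha_k\le\delta_k\le2\alpha_k$. Because $\Delta x^T\Delta s=0$, the new duality gap is $e^T\sqrt{\mu_kx^ks^k}$. Using $\sqrt{\mu_k}/\rho_k=2r_k-1$, we obtain

$$\delta_{k+1}=\alpha_k+(1/r_k-1)^2(n-\alpha_k).$$

Therefore

$$\delta_{k+1}=\alpha_k+\beta_k^2+o(1)\qquad\text{if }\alpha_k\le1. \tag{6}$$

In particular, $\alpha_0\le2/n$ and $\beta_0=0$ imply that $\delta_0$ and $\delta_1$ are $o(1)$.

## 3. What a neighborhood can certify

A *neighborhood certificate* for $(n,\theta)$ is a sequence of sets $\mathcal N_k$ of positive vectors, with $e\in\mathcal N_0$, that has the following property. For every problem with $n$ variables and every positive feasible pair with $\sqrt{xs/\mu_k}\in\mathcal N_k$, the step (1) at $\mu_k$ gives a positive pair with $\sqrt{x^+s^+/\mu_{k+1}}\in\mathcal N_{k+1}$.

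The sets may have any shape and may depend on $n$, $\theta$ and $k$. The proof in [11] uses $\mathcal N_k=\{v:\|e-v\|\le1/2\}$.

**Theorem 3.1.** *Fix $\gamma>0$. For all sufficiently large $n$, a neighborhood certificate exists if $\gamma<1$, and none exists if $\gamma>1$.*

**Proof.** Take $\sigma_0=0$. For $\gamma<1$, let

$$\mathcal N_k=\{\rho_ku/\sqrt{\mu_k}:\ 0<u\le e,\ n-\|u\|^2\le3/4\}.$$

Here $u\ge e/2$, so $\alpha_k\le\frac23\delta_k\le\frac12$. Put $w=x^+s^+/\rho_{k+1}^2$. By (2) and the inequality $4(sx^+)(xs^+)\le(sx^++xs^+)^2$, we have $w\le e$. The derivation of (6) does not need positivity of the new pair, and it gives

$$e^T(e-w)\le\frac12+\frac{\gamma^2}4+o(1)\le\frac34 .$$

Thus $w\ge e/4$, so $x_i^+$ and $s_i^+$ have the same sign for each $i$. By (2) this sign is positive. Hence the sets form a certificate.

Now let $\gamma>1$ and suppose that a certificate exists. We construct vectors $u^k=(t_k,1,\dots,1)$ with $t_0=1$ and $v=\rho_ku^k/\sqrt{\mu_k}\in\mathcal N_k$. Given such a $v$, let $e_1$ be the first unit vector and put

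$$d_x=\tfrac12(e-v+\|e-v\|e_1),\qquad d_s=\tfrac12(e-v-\|e-v\|e_1).$$

These vectors are orthogonal, so there is a nonzero row $A$ with $Ad_x=0$ and $d_s$ in its row space. Take $x=s=\sqrt{\mu_k}\,v$, $b=Ax$ and $c=s$. Then (1) gives $(\Delta x,\Delta s)=\sqrt{\mu_k}(d_x,d_s)$, and the certificate guarantees that the new pair is positive.

For $i\ge2$ we have $\phi_i^k=0$, so $u_i^{k+1}=1$ by (4). By (6),

$$t_{k+1}^2=t_k-\beta_k^2+o(1)\le t_k^2+\tfrac14-\beta_k^2+o(1).$$

Since $\beta_k^2\to\gamma^2/4>1/4$, the positive numbers $t_k^2$ eventually decrease by a fixed amount at each step. This is impossible. □

## 4. Complexity analysis

In this section $0\le\gamma\le5/4$ and $\kappa=25/64$, so that $\beta_k^2\le\kappa$. We assume that $n$ exceeds a sufficiently large absolute constant. In Sections 4.1–4.3 we also assume that

$$\text{the iterates } 0,\dots,K \text{ are positive and satisfy } u^k\ge e/3. \tag{7}$$

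We shall show that the inequalities in (7) are then strict. By (4), a coordinate $u_i$ stays small only if $x_i/s_i$ changes by a substantial factor at each step. These changes turn out to have the same direction, so the ratio changes exponentially in the number of steps. Orthogonality permits only quadratic change.

### 4.1. Some basic results

Define $h(t)=2t/3$ for $1/3\le t\le3/5$, and $h(t)=t-1/9$ for $3/5<t\le1$. Note that $h(t)\le t-1/9$ on $[1/3,1]$.

**Lemma 4.1.** *For $k\le K$ one has $\delta_k\le1.28$ and $\alpha_k\le8/9$. Moreover, for each $i$,*

$$\sum_{l\ne i}a_l^k\le h(u_i^k).$$

**Proof.** The function $f(d)=1-\sqrt{1-d}$ is convex and increasing, with $f(0)=0$. We have $a_l^k=f(d_l)$, where the numbers $d_l=1-(u_l^k)^2$ lie in $[0,8/9]$ and sum to $\delta_k$. If $\delta_k\le1.28$, convexity gives

$$\alpha_k\le f(8/9)+f(1.28-8/9)<8/9.$$

Then (6) gives $\delta_{k+1}\le8/9+\kappa+o(1)<1.28$. The first two claims follow by induction.

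Put $t=u_i^k$. The sum in the lemma is at most $8/9-(1-t)=t-1/9$. If $t\le3/5$, it is also at most $f(0.28+t^2)=1-\sqrt{0.72-t^2}$. This convex function is at most $2t/3$ at $t=1/3$ and at $t=3/5$, hence also in between. □

For $k<k'\le K$ define the vector

$$F(k,k')=2u^ku^{k'}\cosh(\psi^{k'}-\psi^k)-(u^k)^2-(u^{k'})^2 .$$

The next lemma is where we use that all iterates belong to the same problem.

**Lemma 4.2.** *If $k<k'\le k+5$, then $e^TF(k,k')=(\beta_k+\dots+\beta_{k'-1})^2+o(1)$.*

**Proof.** Let $r=\rho_{k'}/\rho_k$. Dividing $(x^{k'}-x^k)^T(s^{k'}-s^k)=0$ by $\rho_k\rho_{k'}$ gives

$$e^TF(k,k')=(r-1)\|u^{k'}\|^2+(1/r-1)\|u^k\|^2 .$$

By Lemmas 2.1 and 4.1, this equals $n(1-r)^2/r+o(1)$, and $\sqrt n(1-r)=\beta_k+\dots+\beta_{k'-1}+o(1)$. □

### 4.2. Properties of two consecutive steps

**Lemma 4.3.** *Let $k<K$, and suppose that $u_i^k\le4/7$ and $u_i^{k+1}\le4/7$. Then $k\ge2$ and $\phi_i^{k-1}\phi_i^k>0$.*

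**Proof.** Since $\delta_0$ and $\delta_1$ are $o(1)$, we have $k\ge2$. Write $(p,t,w)=(u^{k-1},u^k,u^{k+1})$ and

$$T_-=p\cosh\phi^{k-1},\quad X_-=p\sinh\phi^{k-1},\quad T_+=w\cosh\phi^k,\quad X_+=w\sinh\phi^k .$$

The addition formula for $\cosh$ gives

$$M:=2F(k-1,k)+2F(k,k+1)-F(k-1,k+1)=(X_+-X_-)^2-\zeta^2,$$

where $\zeta=T_++T_--2t$. By Lemma 4.2, $e^TM=(\beta_k-\beta_{k-1})^2+o(1)\le\kappa/16+o(1)$. Consequently,

$$M_i\le0.025+\sum_{l\ne i}\zeta_l^2 . \tag{8}$$

By (4), (7) and Lemmas 2.1 and 4.1, the formulas

$$T_+=\frac{e+t}2,\qquad T_-=\frac{p(e+p)}{2t} \tag{9}$$

hold up to errors whose absolute values sum to $o(1)$. All entries are bounded, so using (9) changes the estimates below by only $o(1)$.

*Upper bound for $M_i$.* Put $a=e-t$ and $\omega=3(p-t^2)+(e-p)^2$. Then

$$\zeta_l=\frac{\omega_l-a_l}{2t_l}=\frac12+\frac{\omega_l-1}{2t_l},\qquad \omega_l-a_l^2=(p_l+2t_l)(1+p_l-2t_l)\ge0,$$

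where the inequality follows from (5). If $\omega_l\le1$, this gives $-a_l/2\le\zeta_l\le\omega_l/2$, and so $\zeta_l^2\le\omega_l/4$. If $\omega_l>1$ and $l\ne i$, then $t_l\ge1-h(4/7)>3/5$, and so

$$0<\zeta_l\le\tfrac12+\tfrac56(\omega_l-1).$$

By (6), $e^T(p-t^2)\le\kappa+o(1)$. Together with Lemma 4.1 this yields

$$\sum_{l\ne i}\omega_l\le3(\kappa-p_i+t_i^2)+(p_i-1/9)^2+o(1)\le0.222+3t_i^2,$$

because the middle expression is largest at $p_i=1/3$.

If $t_i\le1/2$, the sum is below $1$, so $\sum_{l\ne i}\zeta_l^2\le1/4$. If $1/2<t_i\le4/7$, the sum is below $1.21$, and at most one of its terms exceeds $1$. In that case

$$\sum_{l\ne i}\zeta_l^2\le\max_{1\le z\le1.21}\left[\left(\tfrac12+\tfrac56(z-1)\right)^2+\frac{1.21-z}4\right]<0.456 .$$

Thus (8) gives

$$M_i\le\begin{cases}0.275+o(1),&t_i\le1/2,\\ 0.481+o(1),&t_i>1/2.\end{cases} \tag{10}$$

*Lower bound for $M_i$.* Suppose that $\phi_i^{k-1}\phi_i^k\le0$, and drop the index $i$. Using $X_+^2=T_+^2-w^2$, $X_-^2=T_-^2-p^2$ and (9), we find

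$$M=2t(1-t)+p-w^2+T_-B+o(1),$$

where

$$B=\sqrt{(1+t)^2-4w^2}\,\sqrt{1-\frac{4t^2}{(1+p)^2}}-(1-t).$$

Recall that $p\ge1/3$ and $w\le4/7$. If $1/2<t\le4/7$, the product of the square roots is at least $\sqrt{2405}/98>1/2$. Hence $B>0$ and

$$M\ge\frac{24}{49}+\frac13-\frac{16}{49}-o(1)>0.49 .$$

If $1/3\le t\le1/2$, then $B\ge\frac23\sqrt{1-9t^2/4}-1+t$. This concave function exceeds $-0.1$ at both endpoints, so $B\ge-0.1$. Since $T_-\le3p$,

$$M\ge\frac49-\frac{16}{49}+0.7p-o(1)>0.35 .$$

Both cases contradict (10). □

### 4.3. Properties of five consecutive steps

**Lemma 4.4.** *Under (7), every coordinate of $u^K$ exceeds $1/3$.*

**Proof.** Suppose that $u_i^K=1/3$, and write $t_j=u_i^{K-j}$. We prove successively that $t_j<\bar t_j$ for $j=1,\dots,5$, where

$$(\bar t_1,\dots,\bar t_5)=(0.535,\ 4/7,\ 4/7,\ 4/7,\ 1/3).$$

The last of these inequalities contradicts (7). The required iterates exist, because $t_{j-1}\le4/7$ forces $K-j+1\ge2$. We put $\bar t_0=t_0=1/3$.

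For $j=1$, (4) gives $F_i(K-1,K)=t_1-1/9+o(1)$. For the other coordinates it gives

$$F_l(K-1,K)\ge-\left(u_l^K\cosh\phi_l^{K-1}-u_l^{K-1}\right)^2\ge-\tfrac14(a_l^{K-1})^2 .$$

By Lemmas 4.1 and 4.2,

$$t_1-1/9\le\kappa+h(t_1)^2/4+o(1).$$

With $h(t)\le t-1/9$ this implies $t_1<3/5$. Then $t_1-t_1^2/9\le1/9+\kappa+o(1)$, and so $t_1<0.535$.

Now let $2\le j\le5$, and assume the claim for smaller indices. Define

$$\varphi(p,t)=\operatorname{arcosh}\frac{1+p}{2t},\qquad \Phi_j(t_1,\dots,t_j)=\sum_{\nu=1}^j\varphi(t_\nu,t_{\nu-1}).$$

Each argument of $\operatorname{arcosh}$ here is at least $7/6$. By Lemma 4.3, the numbers $\phi_i^{K-j},\dots,\phi_i^{K-1}$ have the same sign. Hence (4) gives

$$|\psi_i^K-\psi_i^{K-j}|=\Phi_j+o(1).$$

For $l\ne i$, (5) gives $a_l^K\ge2^{-j}a_l^{K-j}$, and therefore

$$F_l(K-j,K)\ge-(a_l^{K-j}-a_l^K)^2\ge-(1-2^{1-j})(a_l^{K-j})^2-(a_l^K)^2 .$$

Summing over all coordinates and using Lemmas 4.1 and 4.2, we obtain

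$$\cosh\Phi_j\le Q_j(t_j)+o(1),\qquad Q_j(t)=\frac3{2t}\left(\kappa j^2+\frac{13}{81}+t^2+(1-2^{1-j})h(t)^2\right). \tag{11}$$

Here $13/81=t_0^2+h(t_0)^2$.

The function $\Phi_j$ is increasing in $t_j$. It is decreasing in each of $t_1,\dots,t_{j-1}$ on $[1/3,4/7]$. Indeed, $\cosh\varphi\ge7/6$ implies $1<\coth\varphi<2$, so

$$\frac{\partial\Phi_j}{\partial t_\nu}=\frac{\coth\varphi(t_\nu,t_{\nu-1})}{1+t_\nu}-\frac{\coth\varphi(t_{\nu+1},t_\nu)}{t_\nu}<\frac2{1+t_\nu}-\frac1{t_\nu}<0 .$$

Thus, if $t_j\ge\bar t_j$, then (11) implies

$$\cosh\Phi_j(\bar t_1,\dots,\bar t_j)\le\sup_{\bar t_j\le t\le1}Q_j(t)+o(1). \tag{12}$$

On each of the intervals $[1/3,3/5]$ and $(3/5,1]$ we have $\frac23Q_j'(t)\le-\kappa j^2+2-2^{1-j}<0$. The supremum is therefore the larger of $Q_j(\bar t_j)$ and the right limit of $Q_j$ at $3/5$. Direct evaluation gives the following bounds.

| $j$ | $\bar t_j$ | $\exp\varphi(\bar t_j,\bar t_{j-1})$ exceeds | Left side of (12) exceeds | Supremum is below |
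|---|---|---|---|---|
| 1 | 0.535 | 4.376 | – | – |
| 2 | 4/7 | 2.544 | 5.61 | 5.58 |
| 3 | 4/7 | 2.318 | 12.9 | 10.8 |
| 4 | 4/7 | 2.318 | 29.9 | 18.1 |
| 5 | 1/3 | 1.767 | 52.8 | 45.4 |

So (12) is false for $j=2,\dots,5$, which proves $t_j<\bar t_j$. □

### 4.4. Complexity bound

**Theorem 4.5.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $0<\theta\le5/(4\sqrt n)$ and $\sigma(x^0,s^0;\mu_0)\le n^{-2}$. Then all iterates are positive and satisfy*

$$\tfrac19\mu_ke<x^ks^k<2\mu_ke .$$

*For $\theta=5/(4\sqrt n)$ and $0<\varepsilon\le n\mu_0$, the algorithm stops after at most*

$$\left\lceil\frac45\sqrt n\,\log\frac{2n\mu_0}{\varepsilon}\right\rceil$$

*iterations.*

**Proof.** Fix the problem, the start and an integer $L$, and ignore the stopping test. Let $G$ be the set of $\theta\in[0,5/(4\sqrt n)]$ for which the iterates $0,\dots,L$ are positive and satisfy $u^k>e/3$. By (3), $0\in G$. The solution of (1) depends continuously on $\mu$ and on the positive pair $(x,s)$, so $G$ is relatively open.

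Let $\theta$ be a limit of points of $G$. If its iterates up to $k<L$ are positive, then iterate $k+1$ is the limit of the corresponding iterates. It is nonnegative with products at least $\rho_{k+1}^2/9$, so it is positive. By induction, (7) holds for every $K\le L$. Lemma 4.4 then gives $\theta\in G$.

Thus $G$ is also closed, and it is the whole interval. Since $L$ is arbitrary, the bounds on $x^ks^k$ follow from $e/3<u^k\le e$ and Lemma 2.1. Finally, $(x^k)^Ts^k<2n\mu_0\exp(-k\theta)$, which gives the iteration bound. □

## 5. A problem on which larger updates fail

**Theorem 5.1.** *Fix $\gamma\ge5/3$. For all sufficiently large $n$ there is a problem with $n$ variables and one constraint, with a start on its central path, on which the algorithm with $\theta=\gamma/\sqrt n$ and $\varepsilon\le n\mu_0/2$ produces a negative coordinate.*

**Proof.** Let $K$ be a large integer, to be fixed independently of $n$. Put

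$$\tau_k=2\sum_{\nu=k}^{K-1}\beta_\nu\quad(0\le k\le K),\qquad \tau_{K+1}=-2\beta_K,$$

and choose $\lambda>1$ with $\lambda-1/\lambda=\tau_0$. With $N=n-1$, take

$$A=(1,N^{-1/2},\dots,N^{-1/2}),\qquad x^0=(1/\lambda,1,\dots,1)^T,\qquad c=s^0=(\lambda,1,\dots,1)^T,$$

and $b=Ax^0$. Then $x^0s^0=e$.

By symmetry the last $N$ coordinates remain equal. Feasibility gives, for $l\ge2$,

$$x_l^k=1-\frac{x_1^k-x_1^0}{\sqrt N},\qquad s_l^k=1+\frac{s_1^k-s_1^0}{\sqrt N}.$$

Put $z_k=\tau_0-(s_1^k-x_1^k)$. Insert these formulas in coordinate $l$ of (2), multiply by $\sqrt N$, and let $n\to\infty$. The result is $z_{k+1}=(z_k+k\gamma)/2$ with $z_0=0$, whence $z_{k+1}-z_k=2\beta_k$.

Together with the first coordinate of (2), this is a nonsingular linear system for the next pair whenever the current pair is positive. By induction, for $k\le K+1$ the pair $(x_1^k,s_1^k)$ converges to $(\xi_k,\xi_k+\tau_k)$, where

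$$\xi_{k+1}=\frac{\xi_k^2+2\beta_k\xi_k+\sqrt{\xi_k(\xi_k+\tau_k)}}{2\xi_k+\tau_k}. \tag{13}$$

For $k\le K$ the limit pair is positive, since $\tau_k\ge0$. Its product is at most $1$ by (5).

We now estimate the last steps as $K\to\infty$. For $j\le6$ we have $\tau_{K-j}\to j\gamma$ and $2\beta_{K-j}\to\gamma$. Let

$$\eta_j=\limsup_{K\to\infty}\xi_{K-j}/\gamma .$$

The product bound gives $\eta_6\le1/(6\gamma^2)\le0.06$. For $1\le j\le6$, define

$$H_j(\eta)=\frac{\eta^2+\eta+0.6\sqrt{\eta(\eta+j)}}{2\eta+j}.$$

This function is continuous and increasing on $\eta\ge0$, since each of its three terms is. As $1/\gamma\le0.6$, (13) gives $\eta_{j-1}\le H_j(\eta_j)$. Rounding upward at each step, we obtain the following bounds.

| $j$ | 6 | 5 | 4 | 3 | 2 | 1 | 0 |
|---|---|---|---|---|---|---|---|
| $\eta_j\le$ | 0.06 | 0.0696 | 0.0839 | 0.1061 | 0.1438 | 0.2176 | 0.3998 |

Since $\tau_K=0$, (13) shows that the limit of $s_1^{K+1}$ as $n\to\infty$ is $(\xi_K+1-2\beta_K)/2$. Its upper limit as $K\to\infty$ is at most

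$$\frac\gamma2(0.3998+0.6-1)<0 .$$

Fix $K$ such that $\xi_K+1-2\beta_K<0$. Then $s_1^{K+1}<0$ for all sufficiently large $n$. Up to iteration $K$ the duality gap is $(1-o(1))n$, so the algorithm has not stopped earlier. □

## 6. Conclusions

Let $\gamma^*$ be the supremum of the constants $\gamma$ for which the algorithm of [11], started on the central path, remains positive on all problems of sufficiently large dimension. We have proved

$$5/4\le\gamma^*\le5/3,$$

whereas the threshold for data-independent invariant neighborhoods is exactly $1$. The usual method of analysis therefore cannot find the true worst case of this algorithm.

We have not determined $\gamma^*$ exactly, nor computed $n_0$. Closing the gap, and carrying the multi-step argument over to the classical direction and to Darvay's direction, remain open.
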